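# The Weakest Constraint Qualification in an Arbitrary Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould and Tolle found the weakest constraint qualification for their Kuhn–Tucker condition when the domain space is reflexive. We give the weakest qualification for the same condition, with Fréchet differentiable objectives, in an arbitrary real Banach space. We also give a necessary and sufficient condition for multipliers to exist without passing to a closure. The new qualification involves a quantifier over all sequences of integers. In a separable space it can be replaced by a Borel condition on the constraint set and the linearizing cone if and only if the space is reflexive. The obstruction occurs in every separable nonreflexive space for a single polynomial inequality of degree five, and this degree is the least possible. For a single polynomial inequality of degree at most three, Guignard's qualification is the weakest in every Banach space. The Gould–Tolle qualification is the weakest for all inequalities of degree four exactly when the space is reflexive.

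## 1. Introduction

Let $X,Y$ be real Banach spaces and $g:X\to Y$ a Fréchet differentiable map. Given $A_x\subseteq X$ and $A_y\subseteq Y$, consider the problem

$$\text{maximize } f(x)\quad\text{over}\quad S=A_x\cap g^{-1}(A_y). \tag{1.1}$$

Fix $x_0\in S$. An *objective* is a real function that is continuous on a neighborhood of $S$ and Fréchet differentiable at $x_0$. Write $DF(x_0)$ for the set of derivatives at $x_0$ of the objectives that have a local maximum over $S$ there. A constraint qualification is the *weakest* one for a multiplier rule if it holds precisely when every element of $DF(x_0)$ obeys the rule.

In finite dimensions the weakest qualification for the Kuhn–Tucker rule is that of Guignard [6], as Gould and Tolle showed in [4]. In [5] they proved that, for reflexive $X$, the set $DF(x_0)$ is the polar of the weak cone of tangents. From this they obtained the weakest qualification in reflexive spaces. Bazaraa, Goode, Nashed and Shetty [1] admitted nondifferentiable data, again with $X$ reflexive, and Borwein [3] studied tangent cones for general topologies. The set $DF(x_0)$ is now known as the Fréchet normal cone [11, Theorem 1.30]. Its description by weak tangents, and the resulting minimality statement, are still given under reflexivity; see [11, Theorem 1.10] and [2, §5.3]. The existence of multipliers for an individual problem in Hilbert space is studied by Tan [14].

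Here reflexivity is removed. Weak compactness would let one describe $DF(x_0)$ routinely by tangent vectors in $X^{**}$. We work instead in $X$ itself, with a cone formed from sums of secant directions taken at successive scales. A separation argument shows that this cone gives the weakest qualification in every Banach space, and that the result reduces to that of [5] in the reflexive case.

Most of the paper is devoted to showing that this answer cannot be made essentially simpler. In every nonreflexive space we construct inequalities of degree five for which the validity of the Kuhn–Tucker rule is equivalent to the well-foundedness of a tree. We then settle all lower degrees.

The closest precedent for this second part is due to Kurka [10]. Answering a question of Zajíček, he proved that the sets of Fréchet subdifferentiability of Lipschitz functions on $X$ are all Borel if and only if $X$ is reflexive. Through epigraphs, his theorem already ties reflexivity to the Borel character of normal cone conditions for general closed sets. What is added here is that the obstruction occurs for one polynomial constraint, that it persists for concave $C^1$ objectives, and that the degree at which it begins is determined exactly.

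Related non-Borel phenomena in nonreflexive spaces go back to Kaufman [8]. Our construction starts from James's characterization of reflexivity [7]. Sequences with bounded partial sums were used in a similar spirit by Ostrovskii [12] and Silber [13] to build convex sets whose weak\* closure is reached only after many steps.

## 2. Definitions and terminology

We write $\mathbb N=\{1,2,\dots\}$. The polar of $B\subseteq X$ is $B'=\{x^*\in X^*:x^*\le0\text{ on }B\}$. A bar denotes norm closure in $X$ and weak\* closure in $X^*$. The first two definitions follow [5].

**DEFINITION 1.** The *cone of tangents* $T(S,x_0)$ consists of the norm limits of sequences $\lambda_i(x_i-x_0)$, where $\lambda_i\ge0$, $x_i\in S$ and $\|x_i-x_0\|\to0$. The *weak cone of tangents* $T_w(S,x_0)$ consists of the weak limits of such sequences. The closed convex hulls of these cones are $R(S,x_0)$ and $R_w(S,x_0)$.

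**DEFINITION 2.** Put $G=Dg(x_0)$ and $R_y=R_w(A_y,g(x_0))$, and let

$$K_w(x_0)=G^{-1}(R_y),\qquad B_w^*(x_0)=\{y^*\circ G:y^*\in R_y'\}.$$

The constraints are *regular* at $x_0$ if

$$DF(x_0)\subseteq\overline{B_w^*(x_0)}. \tag{2.1}$$

We omit $S$ and $x_0$ from the notation when no confusion can arise. In all Banach spaces one has [5, Lemma 4.1]

$$\overline{B_w^*}=K_w'. \tag{2.2}$$

The Gould–Tolle qualification $T_w'\subseteq K_w'$ is equivalent, by separation, to $K_w\subseteq R_w$.

**DEFINITION 3.** For $n\in\mathbb N$ let

$$C_n=\operatorname{co}\Big(\{0\}\cup\Big\{\frac{x-x_0}{\|x-x_0\|}:x\in S,\ 0<\|x-x_0\|<\frac1n\Big\}\Big).$$

For a sequence $\nu=(n_1,n_2,\dots)$ in $\mathbb N$ let

$$\Sigma_\nu=\bigcup_{k\ge1}(C_{n_1}+\dots+C_{n_k}).$$

The *serial cone of tangents* and the *bounded cone of tangents* are

$$R_s=\bigcap_{\nu}\overline{\Sigma_\nu},\qquad R_b=\Big\{v\in X:\inf_{k}\,\sup_{n}\,\operatorname{dist}(v,kC_n)=0\Big\}.$$

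The following properties are immediate.

(i) The $C_n$ form a decreasing sequence of convex subsets of the unit ball, and each contains $0$.

(ii) $kC_n+lC_n=(k+l)C_n$, and $C_{n_1}+\dots+C_{n_k}\supseteq kC_n$ when $n\ge\max n_i$.

(iii) Each $\Sigma_\nu$ is convex and contains $0$.

(iv) Replacing $S$ by its closure does not change $\overline{C_n}$, $R_b$ or $R_s$.

**DEFINITION 4.** A *polynomial inequality* is the case of (1.1) in which $A_x=X$, $Y=\mathbb R$, $A_y=(-\infty,0]$, and $g=p$ is a continuous polynomial.

For such an inequality $B_w^*$ is a ray or $\{0\}$, so (2.1) is the ordinary Kuhn–Tucker rule. Guignard's qualification reads $K_w\subseteq R$. If $Dp(x_0)=0$, then $K_w=X$, and regularity means that $DF=\{0\}$.

**DEFINITION 5.** Let $X$ be separable, and let $\mathcal F$ be the family of closed subsets of $X$ containing $0$. Give $\mathcal F$ the Effros $\sigma$-algebra, which is generated by the sets $\{F:F\cap O\ne\emptyset\}$ with $O$ open. A *test* is a subset of $\mathcal F\times\mathcal F$. Constraints *pass* the test if $(\overline S-x_0,K_w)$ belongs to it. A test is *exact* on a class of constraints if, within that class, exactly the regular ones pass.

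We use two groups of standard facts from [9].

(a) $\mathcal F$ is a standard Borel space. There are Borel maps $d_i:\mathcal F\to X$, $i\in\mathbb N$, such that $\{d_i(F)\}$ is a dense subset of $F$ for each $F$ [9, 12.6 and 12.13].

(b) A *tree* is a nonempty set of finite sequences from $\mathbb N$ that is closed under taking initial segments. It is *well-founded* if it has no infinite branch. In the compact metrizable space $\mathrm{Tr}$ of trees, the set $\mathrm{WF}$ of well-founded trees is complete coanalytic, and hence not analytic [9, 27.1]. Every well-founded tree has a countable rank. For each countable ordinal $\alpha$, the well-founded trees of rank less than $\alpha$ form a Borel set.

## 3. Statement of main results

The first theorem makes no assumption on the Banach space $X$.

**THEOREM 1.** *The set $DF(x_0)$ consists of the functionals that are bounded above on some $\Sigma_\nu$. Moreover,*

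$$R_s=\{v:x^*(v)\le0\text{ for all }x^*\in DF(x_0)\},\qquad \overline{DF(x_0)}=R_s', \tag{3.1}$$

*and*

$$R\subseteq R_w\subseteq R_b\subseteq R_s. \tag{3.2}$$

*If $X$ is reflexive, then $R_w=R_b=R_s$ and $DF(x_0)=T_w'$.*

The last equality is Theorem 2 of [5]. From (2.2) and (3.1) we obtain the weakest qualification.

**COROLLARY 1.** *For arbitrary Banach spaces $X$ and $Y$, the constraints are regular at $x_0$ if and only if*

$$K_w(x_0)\subseteq R_s(S,x_0). \tag{3.3}$$

Condition (2.1) involves a closure, so it need not supply a multiplier. The same sets $\Sigma_\nu$ also decide when actual multipliers exist.

**COROLLARY 2.** *For arbitrary Banach spaces $X$ and $Y$, the inclusion $DF(x_0)\subseteq B_w^*(x_0)$ holds if and only if*

$$\operatorname{dist}\big(\operatorname{co}\{v_i:i\in\mathbb N\},\Sigma_\nu\big)=0 \tag{3.4}$$

*for every $\nu$ and every sequence $(v_i)$ in $X$ with $\operatorname{dist}(Gv_i,R_y)\to0$.*

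Restricting (3.4) to constant sequences gives back (3.3).

The cone $R_s$ is an intersection over uncountably many $\nu$. The next theorem shows that this complexity belongs to the problem itself. Polynomials are normed by their supremum on the unit ball.

**THEOREM 2.** *Let $X$ be nonreflexive. There is a continuous map $\tau\mapsto p_\tau$ from $\mathrm{Tr}$ to the continuous polynomials of degree five on $X$, with $p_\tau(0)=0$ and $Dp_\tau(0)=0$, such that the sets $S_\tau=\{p_\tau\le0\}$ have the following properties.*

*(a) If $\tau$ is well-founded, the inequality $p_\tau\le0$ is regular at $0$.*

*(b) If $\tau$ is not well-founded, the inequality is not regular at $0$. In fact some concave, Lipschitz, $C^1$ function $f$ on $X$ attains its maximum over $S_\tau$ at $0$ and has $Df(0)\ne0$.*

*(c) For each open $O\subseteq X$, the set $\{\tau:S_\tau\cap O\ne\emptyset\}$ is open.*

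Thus, in any nonreflexive space, the polynomials of degree five that are regular at $0$ form a non-Borel set. By (b), this remains so if only concave $C^1$ objectives are admitted.

**COROLLARY 3.** *Let $X$ be separable. The test (3.3) is coanalytic, and it is Borel if $X$ is reflexive. If $X$ is not reflexive, this test is complete coanalytic. In that case no analytic test, and in particular no Borel test, is exact on the polynomial inequalities of degree five.*

Lower degrees behave differently.

**THEOREM 3.** *Let $X$ be any Banach space, and consider a polynomial inequality $p\le0$ at a feasible point.*

*(a) If $\deg p\le3$, it is regular if and only if $K_w\subseteq R$.*

*(b) If $\deg p\le4$, it is regular if and only if $K_w\subseteq R_b$.*

*(c) If $X$ is not reflexive, some inequality of degree four is regular at $0$ although $K_w\not\subseteq R_w$.*

For separable $X$ the test in (b) is Borel (Proposition 7.1). So five is the least possible degree in Corollary 3. Theorems 1 and 3 also give a converse to the result of [5], with four as the least possible degree.

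**COROLLARY 4.** *A Banach space is reflexive if and only if every regular polynomial inequality of degree four on it satisfies the Gould–Tolle qualification.*

## 4. Proof of theorem 1

From now on we translate so that $x_0=0$. Set

$$\sigma_n(x^*)=\sup_{C_n}x^*.$$

These functions are sublinear and nonnegative, and they decrease with $n$. The first two lemmas are versions of a known description of Fréchet normals [11, Theorem 1.30]. We allow a seminorm because it is needed in Section 5.

**LEMMA 4.1.** *Let $q$ be a continuous seminorm on $X$, and let $x^*\in X^*$ satisfy $|x^*|\le Mq$. Suppose that*

$$\mu(t)=\sup\big(\{0\}\cup\{x^*(x)/q(x):x\in S,\ 0<q(x)\le t\}\big)$$

*tends to $0$ as $t\downarrow0$. Then there is a concave Lipschitz function $f$ with $Df(0)=x^*$ and $f\le f(0)$ on $S$. If $q^2$ is a quadratic form, $f$ may be taken of class $C^1$.*

*Proof.* The function $\mu$ is bounded and nondecreasing. Put $\tilde\mu(0)=0$ and

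$$\tilde\mu(t)=\frac1t\int_t^{2t}\mu(s)\,ds=\int_1^2\mu(ts)\,ds\qquad(t>0).$$

Then $\mu(t)\le\tilde\mu(t)\le\mu(2t)$, and $\tilde\mu$ is continuous and nondecreasing on $[0,\infty)$. Hence $\rho(t)=\int_0^{2t}\tilde\mu$ is convex, nondecreasing, Lipschitz and $C^1$. It satisfies $\rho(0)=\rho'(0)=0$ and $\rho(t)\ge t\mu(t)$. The function $f=x^*-\rho\circ q$ has the required properties.

Suppose $q(x)^2=\langle x,x\rangle$ for a symmetric bilinear form. The derivative of $\rho\circ q$ is $\rho'(q(x))\langle x,\cdot\rangle/q(x)$ where $q(x)>0$, and it is $0$ where $q(x)=0$. Its norm is at most a constant times $\rho'(q(x))$, so it is continuous everywhere. ∎

**LEMMA 4.2.** *$x^*\in DF$ if and only if $\sigma_n(x^*)\to0$.*

*Proof.* Let $x^*=Df(0)$, where $f$ has a local maximum over $S$ at $0$. Then $x^*(x)\le f(x)-f(0)+o(\|x\|)\le o(\|x\|)$ as $x\to0$ in $S$, so $\sigma_n(x^*)\to0$. For the converse, apply Lemma 4.1 with $q=\|\cdot\|$. ∎

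In particular, $DF$ is a convex cone.

*Proof of theorem 1.* For $\nu=(n_k)$ we have

$$\sup_{\Sigma_\nu}x^*=\sum_{k}\sigma_{n_k}(x^*). \tag{4.1}$$

If this sum is finite, then $\inf_n\sigma_n(x^*)=0$, and so $x^*\in DF$. If $x^*\in DF$, a suitable choice of $\nu$ makes the sum as small as we please. This proves the first assertion. It also shows that every $x^*\in DF$ is nonpositive on $R_s$.

Suppose $v\notin R_s$, say $v\notin\overline{\Sigma_\nu}$. Separation gives $x^*$ with $x^*(v)>\sup_{\Sigma_\nu}x^*\ge0$, and this $x^*$ lies in $DF$. This proves the first formula in (3.1). The second follows from the bipolar theorem.

In (3.2) the first inclusion is clear, and the last follows from property (ii). For the middle one, consider the function $v\mapsto\inf_k\sup_n\operatorname{dist}(v,kC_n)$. It is $1$-Lipschitz. It is subadditive by (ii), and it is positively homogeneous because $tkC_n\subseteq\lceil tk\rceil C_n$ for $t>0$. Its zero set $R_b$ is therefore a closed convex cone.

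Let $v\in T_w$ be the weak limit of $\lambda_ix_i$, with $x_i\in S$ and $x_i\to0$. The sequence $(\lambda_ix_i)$ is bounded in norm by some integer $k$. For each $n$ it eventually lies in $kC_n$. Closed convex sets are weakly closed, so $v\in\overline{kC_n}$ for every $n$. Thus $T_w\subseteq R_b$, and hence $R_w\subseteq R_b$.

Finally let $X$ be reflexive; here we argue as in [5]. If $x^*\notin DF$, Lemma 4.2 gives $c>0$ and nonzero $x_i\in S$ with $x_i\to0$ and $x^*(x_i)\ge c\|x_i\|$. A subsequence of $x_i/\|x_i\|$ converges weakly to some $v\in T_w$, and $x^*(v)\ge c$. Hence

$$T_w'\subseteq DF\subseteq R_s'\subseteq R_w'=T_w'.$$

The closed convex cones $R_w$ and $R_s$ thus have the same polar, and they coincide. ∎

*Proof of corollary 2.* Put $\delta(v)=\operatorname{dist}(Gv,R_y)$. We first recall the usual Hahn–Banach criterion:

$$x^*\in B_w^*\iff x^*\le M\delta\ \text{ for some }M\ge0. \tag{4.2}$$

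If $x^*=y^*\circ G$ with $y^*\in R_y'$, take $M=\|y^*\|$. Conversely, suppose $x^*\le M\delta$. Then $x^*$ vanishes on $\ker G$, so it defines a linear functional on $GX$ dominated by the sublinear function $M\operatorname{dist}(\cdot,R_y)$. A dominated extension $y^*$ to $Y$ is continuous and belongs to $R_y'$.

Suppose (3.4) fails for some $\nu$ and some $(v_i)$ with $\delta(v_i)\to0$. Strict separation gives $x^*$ with

$$\inf_i x^*(v_i)>\sup_{\Sigma_\nu}x^*\ge0.$$

Then $x^*\in DF$ by Theorem 1, while $x^*\notin B_w^*$ by (4.2).

Conversely, let $x^*\in DF\setminus B_w^*$. By (4.2) there are $v_i$ with $x^*(v_i)=1$ and $\delta(v_i)<1/i$. By (4.1) there is $\nu$ with $x^*\le\frac12$ on $\Sigma_\nu$. For these choices (3.4) fails. ∎

## 5. Proof of theorem 2

The polynomial will be the difference of a nonnegative quartic and a quintic. The quartic prescribes countably many limiting directions, and the quintic decides their signs. The directions are chosen so that an element of $DF$ determines a nonnegative flow through $\tau$ that cannot stop at any node.

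We begin with a standard combination of James's construction [7] and Mazur's method for selecting basic sequences.

**LEMMA 5.1.** *If $X$ is not reflexive, there are $s_n\in X$ and $\phi_n\in X^*$ with $\|s_n\|\le2$, $\|\phi_n\|\le1$, and*

$$\phi_i(s_n)=1\quad(i\le n),\qquad \phi_i(s_n)=0\quad(i>n),$$

*that have the following further property. Put $s_0=0$ and $b_n=s_n-s_{n-1}$, and let $E$ be the norm-closed span of the $\phi_n$. Then the only element of $E$ vanishing at every $b_n$ is $0$.*

*Proof.* By Riesz's lemma, choose $\Phi\in X^{**}$ with $\|\Phi\|<2$ and $\operatorname{dist}(\Phi,X)>1$. Let $V_0=\{0\}$, and suppose a finite-dimensional $V_{n-1}\subseteq X$ has been chosen.

The restriction of $\Phi$ to $V_{n-1}^\perp$ has norm $\operatorname{dist}(\Phi,V_{n-1})>1$. So there is $\phi_n\in V_{n-1}^\perp$ with $\|\phi_n\|\le1$ and $\Phi(\phi_n)=1$. Helly's theorem gives $s_n$ with $\|s_n\|\le2$ and $\phi_i(s_n)=\Phi(\phi_i)=1$ for $i\le n$. Choose a finite-dimensional $V_n$, containing $V_{n-1}$ and $s_n$, such that

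$$\|\psi\|\le2\|\psi|_{V_n}\|\qquad\text{for all }\psi\in\operatorname{span}\{\phi_1,\dots,\phi_n\}.$$

The stated values of $\phi_i(s_n)$ follow, and so $\phi_i(b_n)=\delta_{in}$. Put $\Pi_n\psi=\sum_{i\le n}\psi(b_i)\phi_i$. If $\psi$ is a finite combination of the $\phi_i$, then $\Pi_n\psi$ agrees with $\psi$ on $V_n$, so $\|\Pi_n\psi\|\le2\|\psi\|$. Also $\Pi_n\psi=\psi$ for large $n$. By density, $\Pi_n\psi\to\psi$ for every $\psi\in E$. ∎

Define

$$e_n=b_{2n-1}+b_{2n},\qquad w_n=b_{2n-1},\qquad \xi_n(x)=\phi_{2n}(x),\qquad \eta_n(x)=\phi_{2n-1}(x)-\phi_{2n}(x),$$

and let $Lx=(\xi(x),\eta(x))$, a pair of real sequences. Writing $\mathbf 1_n$ for the $n$th unit sequence, we have

$$Le_n=(\mathbf 1_n,0),\qquad Lw_n=(0,\mathbf 1_n),\qquad e_1+\dots+e_N=s_{2N}. \tag{5.1}$$

Let $\Omega_M$ be the set of pairs of sequences $(\xi,\eta)$ with $|\xi_n|,|\eta_n|\le Mn$ for all $n$. It is compact and metrizable under coordinatewise convergence. The map $L$ sends the unit ball of $X$ into $\Omega_2$.

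Identify the finite sequences from $\mathbb N$ with the elements of $\mathbb N$ by a fixed bijection that sends the empty sequence to $1$. A tree is then a subset of $\mathbb N$ containing the root $1$. Write $[n,i]$ for the $i$th immediate successor of the node $n$.

Put $u_1=(1,-1,-1,\dots)$. Let $u_2,u_3,\dots$ list, without repetition, the finitely supported sequences

$$-\mathbf 1_n\quad(n\in\mathbb N), \tag{5.2}$$

$$\mathbf 1_{[n,1]}+\dots+\mathbf 1_{[n,k]}-\tfrac12\mathbf 1_n\quad(n,k\in\mathbb N). \tag{5.3}$$

The entries $u_{jn}$ of $u_j$ lie in $[-1,1]$. The $u_j$ have distinct nonempty supports, so no two are proportional. For a tree $\tau$, let $J(\tau)$ consist of all indices $j$ except those for which $u_j=-\mathbf 1_n$ with $n\notin\tau$.

On $\bigcup_M\Omega_M$ define

$$U_{jmn}=\eta_j(u_{jm}\xi_n-u_{jn}\xi_m),\qquad W_n=\xi_n\Big(\xi_n-\sum_j2^{-j}u_{jn}\eta_j\Big),$$

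$$P=\sum_{j,m,n}2^{-j-m-n}U_{jmn}^2+\sum_n2^{-n}W_n^2,$$

$$Q_\tau=\Big(\sum_n2^{-n}\xi_n^2\Big)\sum_{j\in J(\tau)}2^{-j}\eta_j^3.$$

All these series converge uniformly on each $\Omega_M$, so $P$ and $Q_\tau$ are continuous there. Set

$$p_\tau(x)=P(Lx)-Q_\tau(Lx). \tag{5.4}$$

The two terms are continuous homogeneous polynomials on $X$ of degrees four and five. In particular $p_\tau(0)=0$ and $Dp_\tau(0)=0$. On the unit ball,

$$|p_\tau-p_{\tau'}|\le8\sum_{j\in J(\tau)\triangle J(\tau')}2^{-j}.$$

Each condition $j\in J(\tau)$ is both open and closed in $\tau$. Hence $\tau\mapsto p_\tau$ is continuous.

**LEMMA 5.2.** *Put $z_j=(2^{-j}u_j,\mathbf 1_j)$. Then $P(\xi,\eta)=0$ if and only if $\xi=0$ or $(\xi,\eta)$ is a multiple of some $z_j$. Furthermore $Q_\tau(0,\eta)=0$ and $Q_\tau(tz_j)=c_jt^5$, where $c_j>0$ if $j\in J(\tau)$ and $c_j=0$ otherwise.*

*Proof.* The values of $Q_\tau$, and the vanishing of $P$ at the points listed, follow by substitution.

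Suppose $P(\xi,\eta)=0$ and $\xi_n\ne0$. Since $W_n=0$,

$$\xi_n=\sum_j2^{-j}u_{jn}\eta_j, \tag{5.5}$$

so some $\eta_j$ is nonzero. For any such $j$, the equations $U_{jmn}=0$, $m\in\mathbb N$, give $u_j=(u_{jn}/\xi_n)\xi$. In particular $u_{jn}\ne0$. No two of the $u_j$ are proportional, so there is only one such $j$. Now (5.5) gives $\xi_n=2^{-j}u_{jn}\eta_j$, and therefore $(\xi,\eta)=\eta_jz_j$. ∎

In the rest of this section, $DF$ refers to the set $S_\tau$ at $0$.

**LEMMA 5.3.** *Let $j\in J(\tau)$, and let $(y_N)$ be a bounded sequence in $X$ with $Ly_N\to z_j$ coordinatewise. Then $\limsup_N x^*(y_N)\le0$ for every $x^*\in DF$.*

*Proof.* The $Ly_N$ lie in a single $\Omega_M$. Hence $P(Ly_N)\to0$ and $Q_\tau(Ly_N)\to c_j>0$. For large $N$ the numbers

$$t_N=\frac{P(Ly_N)}{Q_\tau(Ly_N)}+\frac1N$$

are positive, and they tend to $0$. Moreover,

$$p_\tau(t_Ny_N)=t_N^4\big(P(Ly_N)-t_NQ_\tau(Ly_N)\big)<0.$$

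Thus, for each $n$, we have $y_N\in\|y_N\|C_n$ for all large $N$. It follows that $\limsup_N x^*(y_N)\le\sigma_n(x^*)\sup_N\|y_N\|$. Let $n\to\infty$ and use Lemma 4.2. ∎

*Proof of theorem 2(a).* Let $\tau$ be well-founded and let $x^*\in DF$. We must show that $x^*=0$. For $j\ge2$ put

$$v_j=w_j+2^{-j}\sum_nu_{jn}e_n.$$

The sum is finite, and $Lv_j=z_j$.

First we show that $x^*\in E$. Suppose that $d=\operatorname{dist}(x^*,E)>0$, and fix $j\ge2$ in $J(\tau)$. The restriction of $x^*$ to $\bigcap_{i\le N}\ker\phi_i$ has norm

$$\operatorname{dist}\big(x^*,\operatorname{span}\{\phi_1,\dots,\phi_N\}\big)\ge d.$$

So there is a bounded sequence $h_N\in\bigcap_{i\le N}\ker\phi_i$ with $x^*(h_N)=1-x^*(v_j)$. The vectors $y_N=v_j+h_N$ satisfy $Ly_N\to z_j$ and $x^*(y_N)=1$. This contradicts Lemma 5.3.

Next we use Lemma 5.2. The set $S_\tau$ contains each line $\mathbb Rw_n$. It contains each ray $\mathbb R_+v_j$ with $j\ge2$, and it contains the whole line $\mathbb Rv_j$ when $j\notin J(\tau)$. An element of $DF$ is nonpositive on every ray from $0$ contained in $S_\tau$. Hence $x^*(w_n)=0$ for all $n$. By (5.2) and (5.3), the numbers $a_n=x^*(e_n)$ satisfy

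$$a_n\ge0,\qquad a_n=0\ \ (n\notin\tau),\qquad \sum_i a_{[n,i]}\le\tfrac12a_n. \tag{5.6}$$

By (5.1), the vectors $y_N=w_1+e_1-\frac12s_{2N}$ are bounded and satisfy $Ly_N\to z_1$. Also $x^*(y_N)=\frac12\big(a_1-\sum_{n=2}^Na_n\big)$. Since $1\in J(\tau)$, Lemma 5.3 gives

$$a_1\le\sum_{n\ge2}a_n. \tag{5.7}$$

Let $m_k$ be the sum of the $a_n$ over the nodes of length $k$, so that $m_0=a_1$. By (5.6), $m_{k+1}\le\frac12m_k$. Together with (5.7) this gives

$$a_1\le\sum_{k\ge1}m_k\le\sum_{k\ge1}2^{-k}a_1=a_1.$$

Hence $m_k=2^{-k}a_1$ for all $k$, and the last inequality in (5.6) is an equality at every node.

It follows that each node with $a_n>0$ has an immediate successor with the same property. All such nodes lie in $\tau$. If $a_1>0$, we would obtain an infinite branch of $\tau$. Therefore $a_1=0$, and then $a_n=0$ for all $n$.

Thus $x^*$ vanishes at every $e_n$ and $w_n$, and hence at every $b_n$. Since $x^*\in E$, Lemma 5.1 gives $x^*=0$. ∎

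*Proof of theorem 2(b).* Let $\beta_0=1,\beta_1,\beta_2,\dots$ be the successive nodes of an infinite branch of $\tau$. Put

$$\lambda(\xi)=\sum_{k\ge0}2^{-k}\xi_{\beta_k},\qquad x^*(x)=\lambda(\xi(x)).$$

Then $x^*\in X^*$ and $x^*(e_1)=1$. We claim that

$$\lambda(u_j)\le0\ \text{ for all }j,\qquad \lambda(u_j)=0\ \text{ for }j\notin J(\tau). \tag{5.8}$$

Indeed, $\lambda(u_1)=1-\sum_{k\ge1}2^{-k}=0$. For the sequences (5.2) the claim holds because the branch lies in $\tau$. For (5.3), if $n$ is off the branch then so are its successors, and the value is $0$. If $n=\beta_l$, the value is at most $2^{-l-1}-\frac12\,2^{-l}=0$.

Define a continuous seminorm by

$$q(x)^2=\sum_nn^{-2}\big(\xi_n(x)^2+\eta_n(x)^2\big)+\sum_{k\ge0}2^{-k}\xi_{\beta_k}(x)^2.$$

Its square is a quadratic form, and $|x^*|\le\sqrt2\,q$ by the Cauchy–Schwarz inequality. It remains to verify the hypothesis of Lemma 4.1 on $\mu$.

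If that hypothesis fails, there are $c>0$ and $x_i\in S_\tau$ with $0<q(x_i)\to0$ and $x^*(x_i)\ge c\,q(x_i)$. Put $y_i=x_i/q(x_i)$. Then $Ly_i\in\Omega_1$, so after passing to a subsequence we may assume that $Ly_i\to z=(\xi,\eta)\in\Omega_1$. Since $x_i\in S_\tau$,

$$0\le P(Ly_i)\le q(x_i)\,Q_\tau(Ly_i).$$

Consequently $P(z)=0$ and $Q_\tau(z)\ge0$.

We also have $|\xi_{\beta_k}(y_i)|\le2^{k/2}$. Dominated convergence therefore gives

$$\lambda(\xi)=\lim_i x^*(y_i)\ge c.$$

In particular $\xi\ne0$. By Lemma 5.2, $z=tz_j$ for some $t$ and $j$, and so $\lambda(\xi)=t2^{-j}\lambda(u_j)$. If $j\in J(\tau)$, then $Q_\tau(z)\ge0$ forces $t\ge0$. In either case (5.8) gives $\lambda(\xi)\le0$, a contradiction.

Lemma 4.1 now provides the required $f$, with $Df(0)=x^*\ne0$. ∎

*Proof of theorem 2(c).* Let $x\in S_\tau\cap O$, so that $Q_\tau(Lx)\ge P(Lx)\ge0$.

Suppose first that $Q_\tau(Lx)>0$. For $t>1$ close to $1$ we have $tx\in O$ and $p_\tau(tx)<0$. The strict inequality persists for trees near $\tau$.

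Otherwise $P(Lx)=Q_\tau(Lx)=0$. If $\xi(x)=0$, then $x$ belongs to every $S_{\tau'}$. If $\xi(x)\neq0$, Lemma 5.2 shows that $Lx$ is a nonzero multiple of some $z_j$ with $j\notin J(\tau)$. Then $x\in S_{\tau'}$ for every $\tau'$ with $j\notin J(\tau')$, and these trees form a neighborhood of $\tau$. ∎

## 6. Proof of theorem 3

*Proof of (a) and (b).* Both conditions are sufficient, by (3.2) and Corollary 1. Assume, then, that the inequality is regular at $0$.

If $p(0)<0$, then $T=X$ and there is nothing to prove. So write $p=p_1+p_2+p_3+p_4$, with $p_m$ homogeneous of degree $m$. If $p_m$ is the first nonzero term, then

$$p_m(v)<0\ \Longrightarrow\ tv\in S\text{ for small }t>0\ \Longrightarrow\ v\in T\ \text{ and }\ v\in\|v\|C_n\text{ for all }n. \tag{6.1}$$

If $p_1\ne0$, then (6.1) gives $K_w=\{p_1\le0\}\subseteq R$. We may therefore assume that $p_1=0$. Then $K_w=X$ and $DF=\{0\}$.

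If $p_2$ takes a negative value, then $T$ contains the nonempty symmetric open set $\{p_2<0\}$. Hence $R=X$.

The case $p_2\ge0$, $p_2\ne0$ cannot occur. To see this, let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form of $p_2$. Choose $y$ with $p_2(y)=1$, and put $x^*=\langle y,\cdot\rangle$. For $x\in S$ near $0$,

$$x^*(x)^2\le p_2(x)\le-p_3(x)-p_4(x)=O(\|x\|^3).$$

By Lemma 4.2, $x^*$ would be a nonzero element of $DF$.

We are left with $p=p_3+p_4$. If either term vanishes, then $S$ is a cone and $S\subseteq T$. Every element of $T'$ is then itself an objective maximized at $0$. Hence $T'\subseteq DF=\{0\}$ and $R=X$. This completes the proof of (a).

For (b) it remains to treat the case in which $p_3\ne0$ and $R\ne X$. Choose a nonzero $x^*\in T'$, and put $H=\{x^*\le0\}$.

If $x^*(v)<0$, then $-v\notin T$. By (6.1), $p_3(-v)\ge0$, that is, $p_3(v)\le0$. The zero set of a nonzero polynomial has empty interior, so the points where $p_3<0$ are dense in $H$. Using (6.1) again, we obtain

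$$h\in H,\ \|h\|<l\ \Longrightarrow\ h\in\overline{lC_n}\ \text{ for all }n. \tag{6.2}$$

Since $x^*\notin DF$, Lemma 4.2 gives $c>0$ and $y_n\in C_n$ with $x^*(y_n)\ge c$ for all $n$. Given $v\in X$, choose positive integers $m$ and $l$ with $mc\ge x^*(v)$ and $l>\|v\|+m$. Then $v-my_n\in H$ and $\|v-my_n\|<l$. By (6.2), $v\in\overline{(m+l)C_n}$ for every $n$. Thus $R_b=X$. ∎

*Proof of (c).* Take $s_n$ and $\phi_n$ from Lemma 5.1. Let $\phi_\infty$ be a weak\* cluster point of $(\phi_n)$, so that $\phi_\infty(s_N)=0$ for all $N$. Put

$$r(x)=\phi_\infty(x)^2+\sum_n2^{-n}\big(\phi_n(x)-\phi_1(x)\big)^2,\qquad p(x)=\phi_1(x)\,r(x)-\phi_1(x)^4.$$

Then $K_w=X$ at $0$, and

$$S=\{\phi_1\le0\}\cup\{r\le\phi_1^3\}.$$

Since $S$ contains the half-space $\{\phi_1\le0\}$, we have $DF\subseteq\mathbb R_+\phi_1$. Next, $r(s_N)=2^{-N}$, so $2^{-N}s_N\in S$. These points tend to $0$, and $\phi_1(s_N)/\|s_N\|\ge\frac12$. Hence $\phi_1\notin DF$. Therefore $DF=\{0\}$ and the inequality is regular.

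Suppose that some $v\in T_w$ has $\phi_1(v)>0$. Write $v$ as the weak limit of $\lambda_ix_i$, with $x_i\in S$ and $x_i\to0$. For large $i$ we have $\phi_1(x_i)>0$, and so

$$r(\lambda_ix_i)\le\phi_1(\lambda_ix_i)^2\,\phi_1(x_i)\to0.$$

It follows that $\phi_\infty(v)=0$ and that $\phi_n(v)=\phi_1(v)$ for all $n$. But $\phi_\infty(v)$ is a cluster point of the sequence $(\phi_n(v))$, so $\phi_1(v)=0$, a contradiction. Hence $R_w\subseteq\{\phi_1\le0\}\ne K_w$. ∎

## 7. Supplementary results

Let $X$ be separable. We now prove Corollary 3. Along the way we exhibit (3.3) as an increasing union of Borel qualifications.

For $S\in\mathcal F$, $v\in X$ and $m\in\mathbb N$, let $\Theta(S,v,m)$ consist of the empty sequence and all $(n_1,\dots,n_k)$ such that

$$\operatorname{dist}(v,C_{n_1}+\dots+C_{n_k})\ge1/m.$$

This is a tree, because each $C_n$ contains $0$. By Definition 3, $v\in R_s(S,0)$ if and only if $\Theta(S,v,m)$ is well-founded for every $m$.

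For a countable ordinal $\alpha$, let $\mathcal T_\alpha$ be the set of pairs $(S,K)\in\mathcal F\times\mathcal F$ such that $\Theta(S,v,m)$ is well-founded of rank less than $\alpha$ for all $v\in K$ and all $m$.

**PROPOSITION 7.1.** *Each test $\mathcal T_\alpha$ is Borel, and $\mathcal T_\omega$ is the test $K\subseteq R_b$. The test $K\subseteq R_s$ is coanalytic and equals $\bigcup_{\alpha<\omega_1}\mathcal T_\alpha$.*

*Proof.* Let $d_i$ be the selectors of Section 2. Put $y_{in}(S)=d_i(S)/\|d_i(S)\|$ if $0<\|d_i(S)\|<1/n$, and $y_{in}(S)=0$ otherwise. These maps are Borel. The rational convex combinations of $0$ and the $y_{in}(S)$, $i\in\mathbb N$, form a dense subset of $C_n$.

Hence $\operatorname{dist}(v,C_{n_1}+\dots+C_{n_k})$ is a countable infimum of Borel functions of $(S,v)$. So $\Theta(S,v,m)$ is a Borel function of $(S,v)$.

If $\|v-v'\|\le1/(2m)$, then $\Theta(S,v,m)\subseteq\Theta(S,v',2m)$. Both in the definition of $\mathcal T_\alpha$ and in the condition $K\subseteq R_s$, it is therefore enough to consider the countably many trees $\Theta(S,d_i(K),m)$. It follows that $\mathcal T_\alpha$ is Borel and that the test $K\subseteq R_s$ is coanalytic. The formula for the union follows because countably many countable ranks have a countable upper bound.

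Finally, a tree has finite rank exactly when the lengths of its nodes are bounded. By property (ii) of Section 2, this holds for $\Theta(S,v,m)$ exactly when there is a $k$ with $\operatorname{dist}(v,kC_n)<1/m$ for all $n$. Requiring this for every $m$ is the condition $v\in R_b$. ∎

*Proof of corollary 3.* The test (3.3) is coanalytic by Proposition 7.1. If $X$ is reflexive, Theorem 1 shows that it equals the Borel test $\mathcal T_\omega$.

Suppose $X$ is not reflexive. By Theorem 2(c), the map $\tau\mapsto(S_\tau,X)$ is Borel. By Theorem 2(a) and (b), the preimage under this map of any test that is exact on the inequalities of degree five is $\mathrm{WF}$. Such a test cannot be analytic, since Borel preimages of analytic sets are analytic. Applied to (3.3), the same reduction shows that this test is complete coanalytic. ∎

The Borel tests $\mathcal T_\alpha$ are thus successively weaker constraint qualifications. In a separable reflexive space they become exact at $\alpha=\omega$, where they agree with the qualification of Gould and Tolle. In a separable nonreflexive space, for every countable $\alpha$, some regular polynomial inequality of degree five fails $\mathcal T_\alpha$.
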